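# Closed groups are necessary for second-order indirect reciprocity with firsthand reputations and variable costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of indirect reciprocity often predict cooperation when $bq>c$, where $b$ is the benefit, $c$ is the cost, and $q$ is the probability of knowing the recipient. Under group reputation, the frequency of ingroup encounters takes the place of $q$. I show that these two quantities act very differently when reputations are formed firsthand.

I consider an infinite population on an acquaintance network. Players observe their acquaintances, know strangers only through group labels and group reputations, and do not gossip. The cost of helping varies privately and has a bounded density. Norms are of second order with any number of reputation values, and mutants may change the norm.

With positive costs, cooperation is an equilibrium for some $b$ if and only if there is a closed group, that is, a positive fraction of players who interact and all know each other. If everyone knows a random 99% of the population, nobody cooperates, however large $b$ is. For finitely many player types and small cost variation, I determine the threshold that replaces $bq>c$. In a population of closed groups with sufficiently few acquaintances between groups, every equilibrium exhibits outgroup homogeneity, although memory is free. The need for closed groups extends to norms with unbounded memory, provided that payoffs are discounted and players are judged only on what they could see.

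## 1. Introduction

Under indirect reciprocity, people help others because third parties will later reward them. In a large population, nobody follows everybody. The usual way of modeling this limitation is to let a donor know the recipient's reputation with probability $q$, which leads to the condition $bq>c$ (Nowak and Sigmund, 1998; Nakamura and Masuda, 2011).

Masuda (2012) studied a different limitation. His players know the personal reputations of ingroup members and use a single reputation for each outgroup, an assumption called outgroup homogeneity. He found that ingroup favoritism and full cooperation are both governed by $br^{\rm in}>c$, where $r^{\rm in}$ is the frequency of ingroup encounters. He interpreted $r^{\rm in}$ as an analogue of $q$. He also left open why players should rely on group reputations, suggesting that the answer involves the cost of personal information. Later explanations of stereotyping have used such costs (Stewart and Raihani, 2023; Kawakatsu et al., 2024).

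Two questions remain. Do groups contribute anything to indirect reciprocity beyond supplying acquaintances? Would players use personal information about outsiders if it were free?

Existing impossibility results do not decide these questions. Murase and Hilbe (2024) proved that cooperation is not evolutionarily stable when opinions are statistically independent. Bhaskar (1998) and Bhaskar et al. (2013) showed that private payoff shocks destroy history-dependent behavior when social memory is bounded. There are related results for records that contain only the partner's own actions (Takahashi, 2010; Clark et al., 2021). On an acquaintance network, however, opinions can be almost perfectly correlated, and the history available to a player has no bounded length.

I answer both questions for reputations formed by direct observation. Acquaintance alone cannot support cooperation when costs vary, because some players must form a closed group. Personal information that is not sufficiently well known within a closed group is ignored in every equilibrium. Outgroup homogeneity follows as a special case.

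## 2. Methods

### 2.1. Model

#### 2.1.1. Population structure and the donation game

There is a continuum of players. Each has a visible type in a probability space $(X,\mu)$, which is either $[0,1]$ or a finite set with positive weights. A type may represent a group or a location. All functions below are measurable.

In each round $t=1,2,\dots$, every player is a donor once and a recipient once. The partners of a type $x$ player are drawn afresh, with types distributed as
$$K(x,dz)=k(x,z)\,\mu(dz).$$
Here $k\ge0$ is bounded and symmetric, and $K(x,X)=1$. As usual in an infinite population, encounters never form loops.

A type $z$ player *knows* a given type $x$ player with probability $W(z,x)$, independently across pairs and independently of the matching. The function $W:X^2\to[0,1]$ is arbitrary.

A donor who cooperates gives the recipient a benefit $b>0$. Her cost is private and is drawn independently at each encounter. Its distribution function $F$ has bounded support and Lipschitz constant $f$. I say that costs are *positive* if $F(0)=0$.

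Each action is recorded as $+1$ (cooperation) or $-1$ (defection). With probability $\epsilon\in[0,1/2)$, it is recorded wrongly, in the same way for all observers.

Each encounter also carries a public signal from a finite set. Its distribution may depend on the round and the two types, but it is otherwise independent of individual histories. The signal represents group reputation, which a single player cannot affect.

#### 2.1.2. Records and views

Consider a donor $i_0$ and a recipient $i_1$ in round $t$. In the preceding round, $i_1$ was the donor to some $i_2$, who had been the donor to some $i_3$, and so on down to $i_t$. Let $x_j$ be the type of $i_j$. Let $s_j$ and $a_j$ be the signal and the recorded action when $i_j$ met $i_{j+1}$. Set $e_{jl}=1$ if $i_j$ knows $i_l$, and $e_{jl}=0$ otherwise.

For $1\le d\le t$, the *$d$-stem* of the encounter is
$$(x_0,\dots,x_d;\ s_0,\dots,s_{d-1};\ a_1,\dots,a_{d-1};\ e_{jl}\text{ for }j<l<d).$$
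The $t$-stem is called the *record* and is denoted by $R$.

The donor can follow this chain until she reaches a stranger. If $i_d$ is the first of $i_1,\dots,i_{t-1}$ whom she does not know, her *view* $h$ is the $d$-stem and has length $d$. If she knows them all, her view is $R$. A view of length 1 therefore contains only the two types and the signal. I write $h|_d$ for the $d$-stem of a view of length at least $d$.

#### 2.1.3. Social norms and action rules

A *strategy* specifies the probability $\sigma_t(h)$ of cooperation at each view, averaged over costs and over the donors who have that view.

This covers every second-order norm. Under such a norm, an observer's opinion of an acquaintance depends on the acquaintance's last action and on the observer's opinion of its recipient. Repeated substitution turns the opinion into a possibly random function of the view. Any number of reputation values, double standards, and differences between observers are allowed.

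#### 2.1.4. Mutants and equilibrium

The donor's action affects her future payoff only through her next donor. Let $h^+$ and $h^-$ be the views of that next donor when $a_0=+1$ and $a_0=-1$, respectively. Define
$$\Delta_t(R)=\mathbb E\left[\sigma_{t+1}(h^+)-\sigma_{t+1}(h^-)\mid R\right],\qquad \beta=\delta(1-2\epsilon)b,$$
where $\delta\in(0,1]$ is the discount factor. The return to cooperation is $\beta\Delta_t(R)$. For patient players and rare errors, $\beta\approx b$.

A mutant may use any norm and action rule. Her best reply is to cooperate when the expected return exceeds her cost. Accordingly, a strategy is an *equilibrium* if
$$\sigma_t(h)=F\big(\beta\,\mathbb E[\Delta_t(R)\mid h]\big)\quad\text{for all }t\text{ and }h. \tag{1}$$
The expectation uses a belief about the records consistent with $h$, which obeys Bayes' rule wherever that rule applies.

The strategy $\sigma\equiv F(0)$ is always an equilibrium. I call it *trivial*. With positive costs, it is universal defection.

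### 2.2. Analysis methods

#### 2.2.1. Closed groups

A set $S\subseteq X$ is *closed* if $W=1$ almost everywhere on $S\times S$. Closed sets may overlap, and their members may have acquaintances elsewhere.

For $g:X\to[0,1]$, let $T_g$ be the operator on $L^2(\mu)$ with kernel $\sqrt{g(x)}\,k(x,z)\sqrt{g(z)}$. Let $\rho(g)$ be its norm. Define
$$r(\omega)=\sup_{S\text{ closed}}\rho(\omega1_S),\qquad r^*=r(1).$$
I call $r^*$ the *closure* of the population. It is positive exactly when some closed set has a positive rate of internal encounters. Under uniform mixing ($k\equiv1$), it is the supremum of the masses of closed sets.

#### 2.2.2. Chains of observers

A donor heeds a fact only if her next donor rewards her for doing so. The next donor must know both her and the people involved in that fact. He must in turn be rewarded by someone who knows all of them and him. The following two lemmas quantify this regress.

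For $u=(x_0,\dots,x_d)$, set $\omega_u(z)=\prod_{j=0}^dW(z,x_j)$, and define
$$P_0(u)=1,\qquad P_{n+1}(u)=\int K(x_0,dz)\,\omega_u(z)\,P_n(z,u). \tag{2}$$
Thus $P_n(u)$ is the probability that each of $n$ successive donors knows $i_0,\dots,i_d$ and all the donors in between. Put $\lambda=2f\beta$.

**Lemma 1.** *In any equilibrium, if two views $h,h'$ in round $t$ have the same $d$-stem, with types $u$, then*
$$|\sigma_t(h)-\sigma_t(h')|\le\lambda^nP_n(u)\quad\text{for all }n\ge0.$$
*If $\sigma$ vanishes for all donors with types outside a set $Y$, the integrals in Eq. (2) may be restricted to $Y$.*

*Proof.* Use induction on $n$, simultaneously for all $t$ and $d$. The case $n=0$ is immediate.

Let $R$ and $R'$ be any records consistent with $h$ and $h'$, and fix $a_0$. In both cases, give the next donor the same type $z$, the same signal, and the same acquaintances among $i_0,\dots,i_d$. The two new records then have the same $(d+1)$-stem.

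If she fails to know one of $i_0,\dots,i_d$, her two views are identical. With probability $\omega_u(z)$ she knows them all. Her views then share a $(d+1)$-stem with types $(z,u)$, so her cooperation probabilities differ by at most $\lambda^nP_n(z,u)$. They do not differ at all if $z\notin Y$.

Adding the bounds for $a_0=\pm1$ gives
$$|\Delta_t(R)-\Delta_t(R')|\le2\lambda^nP_{n+1}(u).$$
This holds for every pair $R,R'$, so it also holds for their averages under any beliefs. Equation (1) multiplies the bound by at most $f\beta$. ∎

If $W\equiv q<1$, then $P_n(x_0,x_1)=q^{n(n+3)/2}$, which decays faster than any exponential. In general, closed sets control the decay.

**Lemma 2.** *Let $\omega:X\to[0,1]$ and $\theta>r(\omega)$. There is a constant $C$ such that $P_n(u)\le C\theta^n$ for all $n$ and all $u$ with $\omega_u\le\omega$.*

The proof is in Appendix A.

## 3. Results

### 3.1. Cooperation requires a closed group

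**Theorem 1.**

*(a) If $2f\beta r^*<1$, the only equilibrium is the trivial one.*

*(b) This bound is sharp for every population with $r^*>0$. Let costs be uniform on $[c-w,c+w]$ with $w>c>0$, so that the condition in (a) reads $\beta r^*<w$. If $\beta r^*>w$, there is an equilibrium in which a positive fraction of donors respond to the recipient's last action.*

*(c) If $r^*>0$, there are a nonempty closed set $S$ and $\gamma>0$ such that $K(x,S)\ge\gamma$ for all $x\in S$. For any such $S$ and $\gamma$, suppose that costs lie in $[0,\bar c]$ and $\beta\gamma\ge\bar c$. Then there are two equilibria in which members of $S$ help each other with probability at least $1-\epsilon$. They always help nonmembers in one and never do so in the other.*

*Consequently, for any given distribution of positive costs, cooperation occurs in equilibrium for some $b$ if and only if $r^*>0$.*

*Proof.* (a) Apply Lemma 1 with $d=1$ and Lemma 2 with $\omega\equiv1$ and $r^*<\theta<1/\lambda$. Letting $n\to\infty$ gives $\sigma_t(h)=\sigma_t(h|_1)$ for every view. Since $h^+|_1=h^-|_1$, it follows that $\Delta\equiv0$. Equation (1) gives $\sigma\equiv F(0)$.

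For (b) and (c), I use stern judging within a closed set $S$. After deleting a null set from $S$, every $x\in S$ satisfies $W(z,x)=1$ for almost every $z\in S$.

Fix a reputation $\tau\in\{+1,-1\}$ for nonmembers. If $l\ge1$ is the first index with $x_l\notin S$, give the recipient the reputation $\chi(R)=\tau a_1\cdots a_{l-1}$. If there is no such index, put $\chi(R)=a_1\cdots a_{t-1}$.

Let $v:S\to[0,\infty)$. A member of type $x$ whose view determines $\chi$ cooperates with probability $F(\chi v(x))$. Nonmembers cooperate with probability $F(0)$. After any record, the next donor is a member unable to determine $\chi$ with probability zero. At such views, prescribe a best reply to any belief, which does not change $\Delta$.

A nonmember has $\Delta=0$. A member's new reputation is $a_0\chi(R)$, so
$$\beta\Delta_t(R)=\chi(R)\,\Phi v(x_0),\qquad \Phi v(x)=\beta\int_SK(x,dz)\,\big[F(v(z))-F(-v(z))\big].$$
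Every fixed point of $\Phi$ therefore gives an equilibrium.

(b) Choose $S$ with $\beta\rho(1_S)>w$. The operator $T_{1_S}$ is compact and self-adjoint and has a nonnegative kernel. Hence it has a nonnegative eigenfunction $\varphi$ with eigenvalue $\rho(1_S)$. Since $k$ is bounded, $\varphi$ can be taken bounded and to satisfy the eigenvalue equation pointwise. Scale it so that $\varphi\le w-c$. Then
$$\Phi\varphi=\frac{\beta\rho(1_S)}{w}\,\varphi\ge\varphi.$$
The map $\Phi$ is monotone and bounded, and $F$ is continuous. Its iterates therefore increase to a fixed point $v\ge\varphi$. Members with $\varphi(x)>0$ meet other members with positive probability and respond to their last actions.

(c) Choose a closed $S_0$ with $I(S_0)>0$, where $I(S)=\int_SK(x,S)\,\mu(dx)$. Put $\gamma=I(S_0)/4$ and
$$S_{n+1}=\{x\in S_n:K(x,S_n)\ge\gamma\}.$$
By symmetry of $k$, we have $I(S_n)-I(S_{n+1})\le2\gamma\mu(S_n\setminus S_{n+1})$. Thus $S=\bigcap_nS_n$ satisfies $I(S)\ge I(S_0)/2>0$, and $K(x,S)\ge\gamma$ on $S$.

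If $\beta\gamma\ge\bar c$, then $v(x)=\beta K(x,S)$ is a fixed point of $\Phi$. Members help exactly the recipients with $\chi=+1$, and they retain reputation $+1$ unless an error occurs. The choices $\tau=\pm1$ give the two equilibria. ∎

The theorem also constrains models with a fixed cost.

**Corollary.** *Suppose that the same strategy and beliefs form an equilibrium for two fixed costs $0<c_1<c_2$, and that the strategy sometimes cooperates. Then $c_2-c_1\le2\beta r^*$.*

*Proof.* If $\sigma_t(h)>0$, the expected return at $h$ is at least $c_2$. If $\sigma_t(h)<1$, it is at most $c_1$. Hence Eq. (1) holds for the uniform distribution on $[c_1,c_2]$. Apply Theorem 1(a). ∎

When $r^*=0$, a cooperative strategy with given beliefs can thus be an equilibrium at only one cost. No condition of the form "$b/c$ exceeds a threshold" can hold for it.

### 3.2. The condition that replaces $bq>c$

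A closed group can also support cooperation among players outside it. In this section, $X$ is finite.

For $Y\subseteq X$, call a pair $(x,z)$ *backed in $Y$* if there is a sequence $y_0=x,\ y_1=z,\dots,y_n$ in $Y$, with $n\ge1$, such that

- $K(y_{j-1},y_j)>0$ for $1\le j\le n$;
- $W(y_j,y_l)>0$ for $l<j$;
- the set $\{y_{n-1},y_n\}$ is closed.

In words, the chain of observers can reach a closed group without losing sight of anyone. Define
$$q_Y(x)=\sum_{z:\,(x,z)\text{ backed in }Y}K(x,z)W(z,x),\qquad q^*=\max_{Y\ne\emptyset}\ \min_{x\in Y}q_Y(x).$$

**Theorem 2.** *Let $X$ be finite.*

*(a) If all costs are at least $\beta q^*$, nobody cooperates in any equilibrium.*

*(b) Suppose that $\beta q^*>c>0$, and let $Y$ attain $q^*$. Let costs be uniform on $[c-w,c+w]$. For all sufficiently small $w>0$, there is an equilibrium in which, in every round, each type in $Y$ helps each type it meets with probability at least $1-C(w+\epsilon)$. The constant $C$ depends only on the network, $\beta$, and $c$.*

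As the cost variation vanishes, the threshold for cooperation is therefore
$$\beta q^*>c. \tag{3}$$

*Proof.* For a sequence of types, write $p_j=K(y_{j-1},y_j)\prod_{l<j}W(y_j,y_l)$.

(a) Let $Y$ be the set of types that cooperate with positive probability at some view, and suppose that $Y\neq\emptyset$. Restrict Eq. (2) to $Y$. Take $x,z\in Y$ with $K(x,z)W(z,x)>0$. I claim that $P_n(z,x)^{1/n}\to0$ unless $(x,z)$ is backed in $Y$.

The quantity $P_n(z,x)$ is a sum of at most $|X|^n$ products $p_2\cdots p_{n+1}$, taken over sequences in $Y$ that start with $x,z$. Suppose that its $n$th root does not tend to zero. Then there is $\gamma\in(0,1)$ such that, for infinitely many $n$, one product is at least $\gamma^n$.

At most $n/4$ of its factors are below $\gamma^4$. Hence at least $n/4-1$ disjoint pairs of consecutive indices have both factors at least $\gamma^4$. Some ordered pair of types $(y,y')$ occupies $M\ge(n/4-1)/|X|^2$ of these pairs.

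At its last such occurrence, the two factors together contain each of $W(y,y)$, $W(y,y')$, $W(y',y)$, and $W(y',y')$ to a power at least $M-1$. Each of these values is therefore at least $\gamma^{8/(M-1)}$. Since $W$ takes finitely many values, all four equal 1 when $n$ is large. Stopping the sequence there shows that $(x,z)$ is backed, which proves the claim.

By Lemma 1, a type $z$ donor can respond to the last action of a type $x\in Y$ acquaintance only if $(x,z)$ is backed in $Y$. Therefore $\Delta_t(R)\le q_Y(x)$ when $x_0=x$. For the type minimizing $q_Y$, the return never exceeds $\beta q^*$. This type never cooperates, which contradicts the definition of $Y$.

(b) Choose one sequence for each pair backed in $Y$, and continue it forever by alternating $y_{n-1}$ and $y_n$. Because $k$ is symmetric and these two types form a closed set, all the resulting $p_j$ are at least some $\gamma>0$.

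Say that a view *fits at depth $j\ge1$* if

- its length exceeds $j$;
- $e_{ll'}=1$ for all $l<l'\le j$;
- $(x_j,x_{j-1},\dots,x_0)$ is an initial segment of one of the chosen sequences.

That sequence is determined by $(x_j,x_{j-1})$. Using its numbers $p_i$, put
$$A_j=\alpha(x_j)\prod_{i=2}^j\frac{w}{\beta p_i}.$$
Let types outside $Y$ defect. For $x_0\in Y$, set
$$\sigma(h)=\bar\sigma+\sum_{j:\ h\text{ fits at depth }j}A_j\,a_1\cdots a_{j-1}(a_j-1), \tag{4}$$
where the constant $\bar\sigma$ and the function $\alpha$ satisfy
$$2\beta q_Y(x)\alpha(x)=c-w+2w\bar\sigma. \tag{5}$$

Consider a donor with view $h$ and $x_0\in Y$. Her next donor's view fits at depth 1 with probability $q_Y(x_0)$. It can fit at depth $j+1$ only if $h$ fits at depth $j$, and it then does so with probability $p_{j+1}$. Along each sequence, $\beta p_{j+1}A_{j+1}=wA_j$. Taking the difference between $a_0=+1$ and $a_0=-1$ gives
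$$\beta\Delta_t(R)=2\beta q_Y(x_0)\alpha(x_0)+2w\big(\sigma(h)-\bar\sigma\big)=c-w+2w\sigma(h).$$
Thus Eq. (1) holds as long as $0\le\sigma(h)\le1$. Types outside $Y$ have $\Delta=0$, so defection is optimal for them when $w<c$.

Put $\zeta=w/(\beta\gamma)$, $\xi=(c+w)/(\beta q^*)$, and $\bar\sigma=1-2\zeta$. Take $w<c$ small enough that $4\zeta+\xi<1$. Equation (5) gives $0<2\alpha\le\xi$. The terms with $j\ge2$ in Eq. (4) have total absolute value at most $\xi\zeta/(1-\zeta)\le2\zeta$. Hence
$$1\ge\sigma(h)\ge1-4\zeta-\xi\,1\{x_1\in Y\text{ and }h\text{ shows }a_1=-1\}\ge0.$$

Finally, let $D_t$ be the largest probability of defection in round $t$, over donor types in $Y$ and recipient types that they meet. Then $D_1\le4\zeta$ and $D_{t+1}\le4\zeta+\xi(D_t+\epsilon)$. It follows that
$$D_t\le\frac{4\zeta+\xi\epsilon}{1-\xi}.\qquad ∎$$

Table 1 gives four examples, computed directly from the definitions.

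**Table 1.** Closure and backed acquaintance. Here $0<q<1$. The populations in the middle two rows are defined in Sec. 3.3.

| Population | $r^*$ | $q^*$ |
|---|---|---|
| Random acquaintance, $W\equiv q$ | $0$ | $0$ |
| Closed groups with no outgroup acquaintances | $r^{\rm in}$ | $r^{\rm in}$ |
| Closed groups, each outsider known with probability $q$ | $r^{\rm in}$ | $r^{\rm in}+(1-r^{\rm in})q$ |
| Uniform mixing, one closed group of mass $\pi$, and $W=q$ elsewhere | $\pi$ | $\max(\pi,q)$ |

### 3.3. Outgroup homogeneity without memory costs

Consider $m\ge2$ groups of equal size. A player meets her own group with probability $r^{\rm in}\in(0,1)$ and the other groups equally often. She knows every ingroup member and knows each outsider with probability $q\in[0,1)$. The information assumed by Masuda (2012) corresponds to $q=0$.

**Theorem 3.** *The following statements hold in this population.*

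*(a) Suppose that $\kappa$ of the players $i_0,\dots,i_d$ lie outside the group most represented among them. If $2f\beta r^{\rm in}q^\kappa<1$, then $\sigma_t(h)=\sigma_t(h|_d)$ in every equilibrium. In particular, if*
$$2f\beta r^{\rm in}q<1, \tag{6}$$
*every donor behaves exactly as she would if she knew no outsider personally.*

*(b) Condition (6) is sharp. If costs are uniform on $[c-w,c+w]$ with $w>c>0$, and $\beta r^{\rm in}q>w$, there is an equilibrium in which donors respond to the last actions of outgroup acquaintances.*

*(c) If costs are uniform on $[0,\bar c]$ and $q\le1/2$, cooperation occurs in some equilibrium if and only if $\beta r^{\rm in}\ge\bar c$.*

*Proof.* (a) The nonempty closed sets are the single groups. Therefore $r(\omega_u)=r^{\rm in}q^\kappa$, with $0^0=1$. Lemmas 1 and 2 give the first assertion. For the second, take $i_d$ to be the first player in the view who is outside the donor's group, so that $\kappa=1$.

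(b) Use Eq. (4) with $Y=X$, choosing only the sequences $x,z,z,\dots$ with $x\ne z$. The calculation following Eq. (5) applies with $q_Y$ replaced by $(1-r^{\rm in})q$. Here $p_j=r^{\rm in}q$ for $j\ge2$, so the $A_j$ decay geometrically.

Take $\alpha>0$ constant and determine $\bar\sigma$ from Eq. (5). As $\alpha\to0$, the strategy converges uniformly to $(w-c)/(2w)\in(0,1)$. It is therefore an equilibrium for small $\alpha$. At views of length 2 with $x_1\neq x_0$, it depends on $a_1$.

(c) Sufficiency follows from Theorem 1(c). If $\beta r^{\rm in}<\bar c$, then Eq. (6) holds, so only ingroup donors respond to a player's action. Writing $M=\sup\sigma$, we have $\Delta\le r^{\rm in}M$. Equation (1) gives $M\le(\beta r^{\rm in}/\bar c)M$, and hence $M=0$. ∎

### 3.4. Longer memories and private errors

Under norms of higher order, observers may remember all the past donations of their acquaintances. Call a strategy *fair* if the probability that a player is helped, given her whole history, depends only on the views she has had and on her recorded actions. In other words, nobody is judged on facts she could not see. Masuda (2012) imposes the same principle on his outgroup observers.

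**Theorem 4.**

*(a) Allow unbounded memory, and let $\delta<1$. If $2f\beta r^*<1-\delta$, every fair equilibrium is trivial. In particular, this holds for every $b$ when $r^*=0$.*

*(b) In the second-order model, let $X$ be finite and $\epsilon>0$. Suppose that each donor also misreads each action in her view, privately and independently, with probability $\nu$. If $2f\beta r^*<1$ and $\nu$ is sufficiently small, every equilibrium is trivial at all views of positive probability.*

Appendix B gives the details and proofs. Theorems 1–3 do not assume fairness.

## 4. Discussion

### 4.1. Summary of the results

Two properties of a network govern second-order indirect reciprocity with firsthand reputations. Backed acquaintance $q^*$ limits how large a cost can be supported. Closure $r^*$ limits the range of costs that a given strategy can accommodate. Both equal $r^{\rm in}$ in Masuda's population, and both vanish under random acquaintance.

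Theorem 3 explains outgroup homogeneity without a cognitive cost. Under Eq. (6), a donor may know perfectly well how an outsider behaved. She ignores this information because too few of her observers share it.

### 4.2. Relationship to previous work

The results do not contradict derivations of $bq>c$ that restrict the mutant strategies or take publicly assigned reputations as given. Murase and Hilbe (2024) found that correlated opinions can stabilize cooperation against mutants with different action rules. Theorem 1 shows that strong correlation is insufficient when mutants may also change their norms and costs vary. The stability results of Fujimoto and Ohtsuki (2023) concern a population in which everyone observes everyone.

The unraveling idea in Lemma 1 comes from Bhaskar (1998) and Bhaskar et al. (2013). In their arguments, there is a time after which an event is forgotten. Here there is no such fixed time, and the outcome depends on a decay rate determined by the network.

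Equation (4) starts from generous scoring (Schmid et al., 2021) and adds small corrections at greater depths. Bhaskar et al. (2008) similarly used unbounded memory to make mixed equilibria of a two-player game survive payoff shocks. The importance of closure for norms was proposed by Coleman (1988), and cliques generate common knowledge in the coordination model of Chwe (2000).

### 4.3. Implications for reducing ingroup favoritism

Increasing acquaintance between groups does not lead to individual treatment of outsiders as long as Eq. (6) holds. In the setting of Theorem 3(c), even knowing half of all outsiders leaves the threshold for cooperation unchanged.

A closed group with many outside acquaintances can, however, benefit the whole population. In the last row of Table 1, an arbitrarily small closed group permits nearly universal cooperation when $\beta q>c$, provided that errors and cost variation are small enough. The group's size limits the tolerable variation, because Theorem 1(a) requires $w\le\beta\pi$.

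### 4.4. Limitations

The analysis concerns equilibria in infinite populations. It does not show that evolution reaches the cooperative equilibria or that they resist group mutants. The strategy in Eq. (4) also requires observers to know which of their acquaintances know each other.

Gossip and observation of how other donors have treated the recipient are outside the model. I do not know whether fairness can be dropped from Theorem 4(a).

## Appendix A: Proof of Lemma 2

For $k\equiv1$, $\omega\equiv1$, and symmetric $W$, the decay rate follows from a theorem of Cooley, Kang, and Pikhurko (see Hladký and Rocha, 2020, Theorem 11). The proof below handles general contact kernels and weights. It combines a marking procedure in the style of Kleitman and Winston (1982) with a weak-limit argument of the kind stated in Lemma 4 of Hladký and Rocha (2020).

For $\eta>0$, let $\mathcal G_\eta$ be the set of functions $0\le g\le\omega$ satisfying
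$$\iint g(z)g(x)\big(1-W(z,x)\big)\,\mu(dz)\mu(dx)\le\eta.$$
Put $\rho_\eta=\sup_{g\in\mathcal G_\eta}\rho(g)$.

**Step 1: $\lim_{\eta\to0}\rho_\eta\le r(\omega)$.** Choose $\eta_i\to0$ and $g_i\in\mathcal G_{\eta_i}$ such that $\rho(g_i)$ tends to this limit. Pass to a subsequence converging weakly in $L^2(\mu)$ to some $g$ with $0\le g\le\omega$.

Every tensor power of $g_i$ converges weakly to the corresponding power of $g$. This is immediate for product test functions, and it follows for all test functions by density and boundedness. In particular,
$$\iint g(z)g(x)\big(1-W(z,x)\big)\,\mu(dz)\mu(dx)=0.$$
Thus $S=\{g>0\}$ is closed, and $g\le\omega1_S$.

For each $l\ge1$, with cyclic indices,
$$\rho(g_i)^{2l}\le\operatorname{tr}T_{g_i}^{2l}=\int\prod_{j=1}^{2l}g_i(z_j)k(z_j,z_{j+1})\,d\mu^{2l}\longrightarrow\operatorname{tr}T_g^{2l}\le\operatorname{tr}T_{\omega1_S}^{2l}.$$
The eigenvalues of $T_{\omega1_S}$ are square summable. Taking roots and letting $l\to\infty$ therefore gives $\lim_i\rho(g_i)\le\rho(\omega1_S)\le r(\omega)$.

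**Step 2: marking.** Fix $\eta$ and $\theta_1$ with $\rho_\eta<\theta_1<\theta$. Let $Z_0=x_0,Z_1,\dots$ be the Markov chain with kernel $K$. Equation (2) gives
$$P_n(u)\le\mathbb E\prod_{j=1}^n\Big[\omega(Z_j)\prod_{1\le l<j}W(Z_j,Z_l)\Big]. \tag{7}$$

For a function $N:X\to[0,1]$, define
$$B(N)=\Big\{x:\int N(z)\big(1-W(z,x)\big)\,\mu(dz)\le\eta\Big\}.$$
Start with $N_0=\omega$. If $Z_j\in B(N_{j-1})$, set $N_j=N_{j-1}$. Otherwise, *mark* step $j$ and set $N_j=N_{j-1}W(\cdot,Z_j)$. Each mark lowers $\int N\,d\mu$ by more than $\eta$, so there are at most $1/\eta$ marks.

At an unmarked step, the factor in Eq. (7) is at most $g(Z_j)$, where
$$g=N_{j-1}1_{B(N_{j-1})}\in\mathcal G_\eta.$$
Once the positions of the marks are fixed, $g$ depends only on the types at earlier marked steps. It is the same function throughout each run of unmarked steps.

For any starting point $x$, any $g\in\mathcal G_\eta$, and any $\ell\ge1$,
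$$\mathbb E_x\prod_{j=1}^{\ell}g(Z_j)\le\|k\|_\infty\big\langle\sqrt g,\,T_g^{\ell-1}\sqrt g\big\rangle\le C_1\theta_1^\ell,\qquad C_1=\max\{1,\|k\|_\infty/\theta_1\}.$$
Bound the marked factors by 1. Apply this estimate to each run by the Markov property, starting with the last run. Summing over the positions of the marks gives
$$P_n(u)\le\sum_{0\le l\le1/\eta}\binom nl C_1^{\,l+1}\theta_1^{\,n-l}\le C\theta^n.\qquad ∎$$

## Appendix B: Variants of the model

### Unbounded memory

A player's *full record* consists of her type and a description of each of her past donations. The description contains the signal, the recorded action, the recipient's full record at that time, and which persons in that record she knows. A full record is thus a finite tree of persons.

To *cut* the tree at a person is to retain her type while deleting her donations, everything behind them, and the information about who knows her. A donor's view consists of her own type, the signal, and the recipient's tree cut at every person she does not know.

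Players know their own recorded actions and may also condition on their own past experience. In equilibrium, they maximize their expected discounted payoffs after every experience. Given types, a donor's past is independent of her recipient's record. Let $\sigma_t(h)$ be her cooperation probability averaged over that past.

*Proof of Theorem 4(a).* Put $\lambda_1=2f\beta/(1-\delta)$. Let $i_1,\dots,i_d$ be a path down the tree, starting at the recipient, and let $u=(x_0,\dots,x_d)$. I claim that two views $h,h'$ that agree after being cut at $i_d$ satisfy
$$|\sigma_t(h)-\sigma_t(h')|\le\lambda_1^nP_n(u). \tag{8}$$

The case $n=0$ is immediate. Assume Eq. (8) for $n$. Fix the donor's past experience, her current recorded action $a$, and a plan for her later behavior. Under this plan, her later views, costs, and actions can be coupled to be identical after $h$ and $h'$.

By fairness, the parts of her record that she did not see have no effect on her expected treatment. They may therefore be chosen so that her two full records agree when cut at $i_d$.

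A later donor of type $z$ sees identical views unless she knows all of $i_0,\dots,i_d$. If she knows them all, Eq. (8) applies with types $(z,u)$. The two expected benefits in each later round thus differ by at most $b\lambda_1^nP_{n+1}(u)$. Since this holds for every plan, the optimal discounted continuation values satisfy
$$|V(h,a)-V(h',a)|\le\frac{\delta b}{1-\delta}\,\lambda_1^nP_{n+1}(u).$$

The donor cooperates with probability
$$F\big((1-2\epsilon)[V(h,+1)-V(h,-1)]\big).$$
Using the Lipschitz bound and averaging over her past proves Eq. (8) for $n+1$.

Now take $d=1$ and apply Lemma 2. No donor's cooperation probability depends on the recipient's past. Actions therefore have no effect on future benefits, and $\sigma\equiv F(0)$. ∎

### Private errors

*Proof of Theorem 4(b).* Consider only records and views of positive probability, and let $\nu\le1/2$. The definition of $\Delta$ now includes an average over the next donor's misreadings.

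Put $M=\sup|\Delta|\le1$. Let $O(u)$ be the supremum of $|\Delta_t(R)-\Delta_t(R')|$ over all rounds and all records sharing a stem with types $u$. Then $O(u)\le2M$.

Given the earlier history, each value of a recorded action has probability between $\epsilon$ and $1-\epsilon$. Changing $a_j$ alters only the $j$ factors belonging to $a_1,\dots,a_j$ in the probability of a record. Conditional on the rest of the record, the odds for either value of $a_j$ are therefore at most $\epsilon^{-j}$.

Hence the posterior probability that $a_j$ was misread is at most $2\nu\epsilon^{-j}$. The posterior probability that a perceived $(d+1)$-stem is wrong is at most $\nu_d=2d\nu\epsilon^{-d}$.

Repeat the coupling in Lemma 1, using the same misreadings in the common stem. At two perceived views sharing a $(d+1)$-stem with types $(z,u)$, the expected values of $\Delta$ differ by at most $O(z,u)+4M\nu_d$. Thus
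$$O(u)\le\lambda\sum_zK(x_0,z)\,\omega_u(z)\,O(z,u)+4\lambda M\nu_d.$$
Iterating $n$ times from $d=1$ yields
$$O(z,x)\le\big(2\lambda^nP_n(z,x)+C_n\nu\big)M,$$
where $C_n$ does not depend on $\nu$ or on the equilibrium.

The views $h^+$ and $h^-$ share a 1-stem, which contains no action to misread. Equation (1) therefore gives $M\le f\beta\max_{z,x}O(z,x)$. By Lemma 2, choosing first $n$ large and then $\nu$ small gives $M\le M/2$. Hence $M=0$. ∎
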